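# Fast Switching Limits of Singular Stochastic Linear Quadratic Optimal Control Problems of Markovian Regime Switching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular stochastic linear quadratic (LQ) problem with regime switching is usually regularized by adding $\varepsilon\,\mathbb E\int|u|^2ds$ to its cost. We ask how small $\varepsilon$ must be when the Markov chain runs at a high speed $N$. We consider homogeneous, time-invariant problems in $\mathbb R^n$ with an irreducible chain. When the running cost is coercive in the state and the terminal weight is positive definite and independent of the regime, we find every limit of the value as $(\varepsilon,N)\to(0,\infty)$. Each limit solves an effective Riccati equation. The limit can change only at the scales $\varepsilon\asymp N^{-2},N^{-4},\dots,N^{-2^{n-1}}$, and all these transitions occur in one example. Under the same hypotheses, classical averaging is correct if certain subspaces attached to the regimes are linearly independent. Otherwise, apart from a trivial case, it fails on short horizons for generic state weights. Without the two positivity hypotheses there may be no limit at all. We construct a problem with nonnegative cost, weakly closed-loop solvable for every $N$, whose value oscillates asymptotically periodically in $\log N$ for an open dense set of horizons.

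**Key words:** stochastic linear quadratic optimal control, Markovian regime switching, averaging, perturbation approach, Riccati equation, weak closed-loop solvability.

**AMS subject classifications.** 93E20, 49N10, 93C70.

## 1 Introduction

When the control weight of a stochastic LQ problem is singular, its Riccati equation may have no regular solution. The usual remedy is to add $\varepsilon I$ to that weight and let $\varepsilon\downarrow0$. Sun, Li and Yong [12] used this perturbation to study open-loop solvability. Wang, Sun and Yong [13] introduced weak closed-loop strategies, whose gains may blow up at the terminal time, as limits of the perturbed feedbacks. Wen, Li and Xiong [14], building on Zhang, Li and Xiong [19], took this approach to regime switching systems. Recently, Zhang, Yang and Meng [17] analysed the limit $\varepsilon\downarrow0$ for random coefficients without assuming that an optimal control exists. In all these works the system stays fixed as $\varepsilon\downarrow0$.

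A second standard approximation applies when the regime changes quickly: the coupled Riccati equations are replaced by their average under the invariant distribution of the chain. See Pan and Başar [10] and Zhang and Yin [18], and, for indefinite control weights, Yin and Yong [16] and Liu, Yin and Zhou [9]. To our knowledge, this theory has been developed only for nondegenerate Riccati equations. In regular problems, finer features of the generator appear only in correction terms, as in the recent expansions of Cotton [3] for pricing equations. This paper studies what happens when the two approximations are combined.

Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\mathcal S=\{1,\dots,d\}$ with generator $N\Lambda$, where $N\ge1$ and $\Lambda=(\lambda_{ij})$ is irreducible with invariant distribution $\nu$. Let $\mathcal U[t,T]$ be the space of square-integrable $\mathbb R^m$-valued processes that are progressively measurable for the filtration of $(W,\alpha)$. Consider the state equation

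$$
dX=(A_\alpha X+B_\alpha u)\,ds+(C_\alpha X+D_\alpha u)\,dW,\qquad X(t)=x\in\mathbb R^n,\quad\alpha(t)=i,
$$

with constant matrices in each regime. Write $M[x]=\langle Mx,x\rangle$ and

$$
\ell_i(x,u)=Q_i[x]+2\langle S_ix,u\rangle+R_i[u].
$$

For $\varepsilon\ge0$ the cost functional is

$$
J^{N,\varepsilon}(t,x,i;u)=\mathbb E\Big\{G[X(T)]+\int_t^T\big(\ell_\alpha(X,u)+\varepsilon|u|^2\big)ds\Big\},
$$

where $G$ does not depend on the regime.

**Problem (M-SLQ)$^{N,\varepsilon}$.** Minimize $J^{N,\varepsilon}(t,x,i;\cdot)$ over $\mathcal U[t,T]$.

Denote the value by $V^{N,\varepsilon}(t,x,i)$. For fixed $N$, [14, Lemma 3.2] gives $V^{N,\varepsilon}\downarrow V^{N,0}$. This convergence need not be uniform in $N$, even for the kind of cost used in the examples of [14].

**Example 1.1.** Let $a(s)=\pm1$ change sign at rate $N$, and consider

$$
dX_1=aX_2\,ds,\qquad dX_2=u\,ds,\qquad J^{N,0}=\mathbb E|X(T)|^2 .
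$$

Put $\tau=T-s$ and use the feedback $u=-6aX_1/\tau^2-4X_2/\tau$. Between jumps, $z=(X_1/\tau,aX_2)$ satisfies

$$
\tau\frac{dz}{ds}=\begin{pmatrix}1&1\\-6&-4\end{pmatrix}z,
$$

and this matrix has eigenvalues $-1$ and $-2$. Hence $|z|\le c^{1+\xi}\tau$, where $\xi$ is the Poisson distributed number of jumps. So $u\in\mathcal U[t,T]$ and $X(T)=0$. The feedback is a weak closed-loop optimal strategy, and $V^{N,0}=0$ for all $N$.

On the other hand, $X_1+aX_2/(2N)$ has drift $au/(2N)$. For fixed $\varepsilon>0$, controls of bounded cost therefore satisfy $\mathbb EX_1(T)\to x_1$ as $N\to\infty$. Thus $\liminf_NV^{N,\varepsilon}\ge x_1^2$ for every $\varepsilon>0$.

This raises the following question. *How small must $\varepsilon$ be in relation to the switching speed, and what replaces the averaged Riccati equation when $\varepsilon$ is that small?*

We answer it completely when $G$ is positive definite and $\ell_i(x,u)\ge c_0|x|^2$ for some $c_0>0$. The weights $R_i$ may vanish, and the state equation is unrestricted.

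- Every limit of $V^{N,\varepsilon}$ solves an effective Riccati equation given by a finite-dimensional cell problem (Theorem 4.3).
- The condition $\varepsilon=o(N^{-2^{n-1}})$ always recovers the unperturbed limit, and the exponent cannot be lowered for $n\ge2$ (Corollary 4.4 and Example 5.1).
- There is an exact criterion for the limits $\varepsilon\downarrow0$ and $N\to\infty$ to commute (Theorem 4.5). When they do not, the limit can distinguish a chain from its time reversal (Example 5.2).

If the weights are only nonnegative, $V^{N,0}$ may have no limit, even when the problem is weakly closed-loop solvable for every $N$ (Theorem 5.3).

Several of our tools are classical. Correctors, vanishing discount and perturbed test functions come from homogenization; see Lions, Papanicolaou and Varadhan [8] and Evans [4]. Matrix inequalities for LQ values go back to Willems [15]; see [1] for the stochastic case. Our subspace recursion resembles the one for strongly reachable states in deterministic singular control [6], and small control weights are the subject of cheap control theory [7]. Exponents $2^{-j}$ are familiar from Sturm's error bounds for matrix inequalities [11]. Slow–fast state equations, studied in [5], lead to a different singular perturbation problem.

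Section 2 contains preliminaries. Section 3 constructs the effective Riccati equations, and Section 4 proves the limit theorems. Section 5 gives the examples.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of symmetric matrices, ordered by $\preceq$. Families $Z=(Z_i)_{i\in\mathcal S}$ are ordered componentwise, and $(\Lambda Z)_i=\sum_j\lambda_{ij}Z_j$. The letter $c$ denotes positive constants independent of $N$ and $\varepsilon$, unless $N$ has been fixed.

The kernel of $\Lambda$ consists of the constant families. Its range consists of the families with $\nu$-mean zero. In particular,

$$
\text{a set of families }\Lambda Z\text{ that is bounded below is bounded.}\tag{2.1}
$$

For a subspace $E$ and $M\succeq0$, define $(\operatorname{sh}_EM)[x]=\min_{y\in E}M[x+y]$. This is Anderson's shorted matrix [2]. It is the greatest symmetric $K\preceq M$ with $KE=0$.

Following [14], we call the problem *weakly closed-loop solvable* if there is a deterministic gain $\Theta(s,i)$, locally square-integrable on $[0,T)$, whose outcome $u=\Theta(s,\alpha)X$ belongs to $\mathcal U[t,T]$ and is optimal for every $(t,x,i)$. The definition in [14] also allows an additive term, which we shall not need.

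The following assumption is in force until the end of Section 4.

**(H)** $G\succ0$, and $\ell_i(x,u)\ge c_0|x|^2$ for some $c_0>0$ and all $i,x,u$.

Since $\sqrt{\ell_i}$ is a seminorm, (H) gives $|R_iu|^2\le c\,\ell_i(x,u)$. Also, $\ell_i$ is unchanged when an element of $\ker R_i$ is added to $u$. Put

$$
\mathcal M_i(P)(x,u)=\ell_i(x,u)+2\langle Px,A_ix+B_iu\rangle+P[C_ix+D_iu].
$$

For $\varepsilon>0$ the cost is uniformly convex. By the standard theory [19, Section 6], $V^{N,\varepsilon}(t,x,i)=P_i^{N,\varepsilon}(T-t)[x]$, where $P=P^{N,\varepsilon}$ solves

$$
P_i'[x]=\min_u\big\{\mathcal M_i(P_i)(x,u)+\varepsilon|u|^2\big\}+N(\Lambda P)_i[x],\qquad P_i(0)=G.\tag{2.2}
$$

Primes denote derivatives with respect to the time to go. The decreasing limit $P^{N,0}$ represents $V^{N,0}$.

**Definition 2.1 (Free directions).** For each regime let $U_i^0=\{0\}$, $F_i^0=\{0\}$, and

$$
U_i^j=\{u:\ R_iu=0,\ D_iu\in F_i^{j-1}\},\qquad F_i^j=B_iU_i^j\qquad(j\ge1).
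$$

Let $F$ be the smallest subspace of $\mathbb R^n$ such that, for every $i$,

$$
R_iu=0,\quad D_iu\in F\quad\Longrightarrow\quad B_iu\in F.\tag{2.3}
$$

Write $\Pi_i^j$ and $\Pi$ for the orthogonal projections onto $(F_i^j)^\perp$ and $F^\perp$.

The spaces $U_i^j$ and $F_i^j$ increase with $j$. Moreover $F_i^j\subseteq F$, and $F_i^j$ is constant for $j\ge\dim F$. Motion along $F_i^1$ is free and noiseless. Motion along $F_i^j$ is free but produces noise in $F_i^{j-1}$.

**Lemma 2.2.** *There are $\beta,c_1>0$ such that $\mathcal M_i(c_1\Pi)\ge0$ and, for all $N\ge1$ and $\varepsilon,\tau,h\ge0$,*

$$
c_1\Pi\preceq P_i^{N,\varepsilon}(\tau)\preceq e^{\beta\tau}G,\qquad P^{N,\varepsilon}(\tau+h)\preceq e^{\beta h}P^{N,\varepsilon}(\tau).
$$

*Proof.* Choose $\beta$ with $\mathcal M_i(G)(x,0)\le\beta G[x]$. By Itô's formula, the zero control costs at most $e^{\beta\tau}G[x]$ on a horizon $\tau$. Using it on the last $h$ units of time gives the last inequality.

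By (2.3), $|\Pi B_iu|\le c(|R_iu|+|\Pi D_iu|)$. Therefore

$$
2\langle\Pi x,A_ix+B_iu\rangle+|\Pi(C_ix+D_iu)|^2\ge-c\,\ell_i(x,u).
$$

For small $c_1$ we thus have $\mathcal M_i(c_1\Pi)\ge0$ and $c_1\Pi\preceq G$. Itô's formula gives the lower bound. ∎

Let $\mathbb S_F=\{P\in\mathbb S^n:PF=0\}$, and let $\mathcal P=\{P\succeq0:\ker P=F\}$, an open convex subset of $\mathbb S_F$. For $P\in\mathcal P$,

$$
\ker(R_i+D_i^\top PD_i)=\{u:R_iu=0,\ D_iu\in F\}.
$$

This space does not depend on $P$. By (2.3), translating $u$ along it leaves $\mathcal M_i(P)$ unchanged. Hence

$$
h_i(P)[x]=\min_u\mathcal M_i(P)(x,u)
$$

defines a continuous concave map $h_i:\mathcal P\to\mathbb S^n$, and the minimum is attained by a linear function of $x$. By (H), $h_i(P)$ is positive definite on $F$.

**Definition 2.3 (Types).** Let $N\to\infty$ along a sequence, and let $0\le\varepsilon_N\to0$. For $k\ge1$ and $\kappa\in[0,\infty)$, the sequence has *type $(k,\kappa)$* if $N^{2^k}\varepsilon_N\to\kappa$ and

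$$
N^{2^{k+1}}\varepsilon_N\to\infty\qquad\text{or}\qquad F_i^{k+1}=F_i^k\ \text{ for all }i.\tag{2.4}
$$

It has *type $(0,0)$* if (2.4) holds with $k=0$.

Every sequence has a subsequence of some type. Indeed, arrange that $N^{2^k}\varepsilon_N$ converges in $[0,\infty]$ for $1\le k\le n$. Take the largest such $k$ with a finite limit, or $k=0$ if there is none. The sequence $\varepsilon_N=0$ has type $(n,0)$.

## 3 The Effective Riccati Equation: A Cell Problem Approach

Fix a type $(k,\kappa)$. For $k=0$ let $\mathcal L_i=\{(Z,M)\in\mathbb S^n\times\mathbb S^n:M\succeq0\}$. For $k\ge1$ let $\mathcal L_i$ consist of the pairs $(Z,M)$ for which there are $Z^1,\dots,Z^k\in\mathbb S^n$ with $Z^k=Z$, $Z^jF_i^{j-1}=0$, and

$$
M[x]+\kappa|u_1|^2+2\sum_{j=1}^k\langle Z^jx,B_iu_j\rangle+\sum_{j=2}^kZ^{j-1}[D_iu_j]\ge0\tag{3.1}
$$

for all $x\in\mathbb R^n$ and $u_j\in U_i^j$. The Cauchy–Schwarz inequality for this nonnegative form gives

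$$
|Z^1B_iu_1|^2\le\kappa\|M\||u_1|^2,\qquad|Z^jB_iu_j|^2\le\|M\|\,Z^{j-1}[D_iu_j]\quad(j\ge2).\tag{3.2}
$$

If $\kappa=0$, this forces $Z^jF_i^j=0$ for all $j$. We may then take $Z^j=0$ for $j<k$, and

$$
\mathcal L_i=\{(Z,M):ZF_i^k=0,\ M\succeq0\}\qquad(\kappa=0).\tag{3.3}
$$

Let $\mathcal Z$ be the linear space of families with $Z_iF_i^k=0$ for all $i$.

**Lemma 3.1.**

1. *$\mathcal L_i$ is convex and contains $(0,0)$. If $(Z,M)\in\mathcal L_i$, then $M\succeq0$, and $(Z+\widetilde Z,\widetilde M)\in\mathcal L_i$ whenever $\widetilde ZF_i^k=0$ and $\widetilde M\succeq M$.*
2. *$\mathcal L_i$ is closed. Suppose that a sequence of families with $(Z_i,M_i)\in\mathcal L_i$ satisfies $M\to M^*$ and $\Lambda Z\to Y$. Then $Y=\Lambda Z^*$ for a family with $(Z_i^*,M_i^*)\in\mathcal L_i$.*
3. *For $M\succ0$ and $\mu>0$, the set $\{Z:(Z,M-\mu Z)\in\mathcal L_i\}$ has a greatest element $T_i^\mu(M)$. It is nondecreasing in $M$, and $0\preceq T_i^\mu(M)\preceq M/\mu$.*

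*Proof.* Part 1 is immediate.

For part 2, note that (3.1) involves only the matrices $Z^j-\Pi_i^jZ^j\Pi_i^j$. By (3.2) and induction on $j$, these are bounded when $M$ is bounded. They therefore converge along a subsequence, which proves closedness. The remaining family $(\Pi_i^kZ_i\Pi_i^k)$ lies in $\mathcal Z$. Since the linear space $\Lambda\mathcal Z$ is closed, the second assertion follows from part 1.

In part 3, only existence needs proof. If $\kappa=0$, take $\mu^{-1}\operatorname{sh}_{F_i^k}M$. Let $\kappa>0$, and drop the index $i$. Minimization over $u_1$ in (3.1) produces the term $-(Z^1EZ^1)[x]$, where $E\succeq0$ has range $F^1$. Choose linear coordinates in which $M=I$ and $E=\operatorname{diag}(E_1,0)$, with $E_1$ diagonal and positive definite.

If $k=1$, the condition is $\mu Z+ZEZ\preceq I$. Let $Z_*$ be the positive diagonal solution of the corresponding equation. For any solution $Z$ of the inequality, $\Delta=Z_*-Z$ satisfies

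$$
L\Delta+\Delta L\succeq\Delta E\Delta\succeq0,\qquad L=\tfrac\mu2I+EZ_*\succ0.
$$

Hence $\Delta\succeq0$.

Let $k\ge2$. The matrices $Z^2,\dots,Z^k$ annihilate $F^1$. Taking $x\in F^1$ and $u_2=\dots=u_k=0$ gives $Z^1_{11}E_1Z^1_{11}\preceq I$. The preceding argument with $\mu=0$ yields $Z^1_{11}\preceq E_1^{-1/2}$.

Now take $x\perp F^1$, discard the nonpositive term $-(Z^1EZ^1)[x]$, and replace $Z^1[Du_2]$ by the larger quantity $E_1^{-1/2}[Du_2]$. This gives a necessary inequality for $Z^2,\dots,Z^k$. It is also sufficient, as the choice $Z^1=\operatorname{diag}(E_1^{-1/2},0)$ shows.

The new inequality has the same form on $\mathbb R^n/F^1$, with $k-1$ levels and with $E_1^{-1/2}[Du_2]$ in place of $\kappa|u_1|^2$. This weight vanishes only for $u_2\in U^1$, and then $Bu_2\in F^1$. So minimization over $u_2$ again produces a matrix $E\succeq0$, now with range $F^2/F^1$. Repeating the reduction brings us to the case of one level. ∎

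Let $h=(h_i)$ be a family of symmetric matrices, each positive definite on $F$. Call $K\in\mathbb S_F$ *admissible for $h$* if some family $Z$ solves the *cell problem*

$$
\big(Z_i,\ h_i+(\Lambda Z)_i-K\big)\in\mathcal L_i,\qquad i\in\mathcal S.\tag{3.4}
$$

For $\kappa=0$ this simply says that $h_i+(\Lambda Z)_i\succeq K$ and $Z_iF_i^k=0$.

**Proposition 3.2.** *There is a greatest admissible matrix $\mathcal H(h)$. The map $\mathcal H$ is nondecreasing, concave and continuous, and $\mathcal H(h+K)=\mathcal H(h)+K$ for $K\in\mathbb S_F$. For every $\eta>0$ there is a family $Z\succeq0$ with*

$$
\big(Z_i,\ h_i+(\Lambda Z)_i-\mathcal H(h)+\eta I\big)\in\mathcal L_i,\qquad i\in\mathcal S.\tag{3.5}
$$

*Proof.* Adding an element of $\mathbb S_F$ to every $h_i$ translates the admissible set. After adding a large multiple of $\Pi$, we may assume $h_i\succ0$.

For $\rho>0$, call $Z$ a $\rho$-subsolution if $(Z_i,h_i+(\Lambda Z)_i-\rho Z_i)\in\mathcal L_i$ for all $i$. At a maximum of $Z_i[x]$ over $i$ and unit vectors $x$, we have $(\Lambda Z)_i[x]\le0$. So every $\rho$-subsolution lies below the constant family $\rho^{-1}\max_j\|h_j\|I$.

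Starting from that family, iterate the monotone map

$$
Z\longmapsto\Big(T_i^{\rho-\lambda_{ii}}\Big(h_i+\sum_{j\ne i}\lambda_{ij}Z_j\Big)\Big)_{i\in\mathcal S}.
$$

By Lemma 3.1, the iterates decrease, stay nonnegative and dominate every $\rho$-subsolution. Since $\mathcal L_i$ is closed, their limit $Z(\rho)\succeq0$ is the greatest $\rho$-subsolution.

The families $\rho Z(\rho)$ are bounded. So are the families $\Lambda Z(\rho)\succeq-h$, by (2.1). Along a sequence $\rho\downarrow0$ both converge. The limit of $\rho Z(\rho)$ is annihilated by $\Lambda$, so it is a constant family $K_*\succeq0$. By parts 1 and 2 of Lemma 3.1, $\operatorname{sh}_FK_*$ is admissible.

Conversely, let $(K,Z)$ satisfy (3.4), and choose $c$ with $Z\preceq ch$. By part 1 of Lemma 3.1, $(Z+K/\rho)/(1+c\rho)$ is a $\rho$-subsolution. Thus

$$
K+\rho Z_i\preceq(1+c\rho)\,\rho Z_i(\rho).
$$

It follows that $K\preceq K_*$, and hence $K\preceq\operatorname{sh}_FK_*$. So $\mathcal H(h)=\operatorname{sh}_FK_*$, and (3.5) holds with $Z=Z(\rho)$ for small $\rho$ in the sequence.

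Monotonicity and concavity follow from part 1 of Lemma 3.1. A finite concave function on an open convex set is continuous. ∎

Define $H(P)=H^{k,\kappa}(P)=\mathcal H\big((h_i(P))_i\big)$ for $P\in\mathcal P$. This map is concave, hence locally Lipschitz. The *effective Riccati equation* is

$$
P'=H^{k,\kappa}(P),\qquad P(0)=\operatorname{sh}_FG.\tag{3.6}
$$

**Proposition 3.3.** *Let $\Phi,\Psi:[0,\tau]\to\mathcal P$ be $C^1$ curves with $\Phi'\preceq H(\Phi)$, $\Psi'\succeq H(\Psi)$ and $\Phi(0)\preceq\Psi(0)$. Then $\Phi\preceq\Psi$. For every initial value in $\mathcal P$ that is $\succeq c_1\Pi$, the equation $P'=H(P)$ has a unique solution $[0,\infty)\to\mathcal P$.*

*Proof.* Suppose $P_1,P_2\in\mathcal P$ and $\Delta=P_2-P_1\succeq0$. Evaluate $\mathcal M_i(P_1)$ at a linear minimizer of $\mathcal M_i(P_2)$. Young's inequality gives

$$
h_i(P_2)\succeq h_i(P_1)-\eta I-c\eta^{-1}\Delta^2.
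$$

Since $\Delta^2\in\mathbb S_F$, Proposition 3.2 yields $H(P_2)\succeq\mathcal H(h(P_1)-\eta I)-c\eta^{-1}\Delta^2$ for small $\eta$. Letting $\eta\downarrow0$, we find

$$
\Delta x=0\quad\Longrightarrow\quad H(P_2)[x]\ge H(P_1)[x].\tag{3.7}
$$

For large $L$ and small $\eta>0$, the curve $\Psi_\eta(r)=\Psi(r)+\eta e^{Lr}\Pi$ satisfies $\Psi_\eta'\succeq H(\Psi_\eta)+\eta\Pi$. Suppose there is a first time at which $\Psi_\eta-\Phi$ has a null vector $x\in F^\perp\setminus\{0\}$. Then (3.7) gives $(\Psi_\eta-\Phi)'[x]>0$ at that time, which is impossible. Letting $\eta\downarrow0$ proves the comparison.

By Lemma 2.2, $H(c_1\Pi)\succeq0$, so a solution starting above $c_1\Pi$ stays above it. Averaging (3.4) gives $H(P)\preceq\sum_i\nu_ih_i(P)\preceq c(1+\|P\|)I$. The solution therefore remains in a compact subset of $\mathcal P$ on bounded intervals. ∎

Denote the solution of (3.6) by $P_{k,\kappa}$.

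## 4 Fast Switching Limits

In the next two propositions $(\varepsilon_N)$ has type $(k,\kappa)$. We write $\varepsilon=\varepsilon_N$ and

$$
\sigma_j=N^{2^{k-j}}\quad(0\le j\le k+1),\qquad\text{so that}\quad\sigma_{j-1}=\sigma_j^2,\quad\sigma_k=N.
$$

**Proposition 4.1.** *For $\tau>0$, $\ \limsup_NP_i^{N,\varepsilon_N}(\tau)[x]\le P_{k,\kappa}(\tau)[x]$.*

*Proof.* Pass to a subsequence realizing the upper limit. Fix $\eta\in(0,\tau)$ and a smooth probability density $\varphi$ supported in $(0,\eta)$. Put

$$
\Phi^N(r)=\int P^{N,\varepsilon}(r+r_1)\varphi(r_1)\,dr_1 .
$$

Since $\mathcal M_i$ is affine in $P$, (2.2) implies

$$
\mathcal M_i(\Phi_i^N)(x,u)+\varepsilon|u|^2+\big(N\Lambda\Phi^N-(\Phi^N)'\big)_i[x]\ge0\qquad\text{for all }x,u.\tag{4.1}
$$

By dominated convergence this also holds for $\varepsilon=0$. The curves $\Phi^N$ are bounded in $C^2[0,\tau]$, so a subsequence converges in $C^1$ to a curve $\Phi$. We show that $\Phi$ is a subsolution of the effective equation. Fix $r$ and suppress it. Further subsequences may depend on $r$.

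*Step 1: The kernel of the limit.* Taking $u=0$ in (4.1) and using (2.1) shows that $N\Lambda\Phi^N$ is bounded. We may assume that it converges to a family $Y$. In particular, $\Phi_i$ does not depend on $i$.

For $u\in\ker R_i$, the Cauchy–Schwarz inequality for (4.1) gives

$$
|\Phi_i^NB_iu+C_i^\top\Phi_i^ND_iu|^2\le c\big(\varepsilon|u|^2+\Phi_i^N[D_iu]\big).
$$

Since $\Phi^N$ is bounded,

$$
|\Phi_i^NB_iu|^2\le c\big(\varepsilon|u|^2+|u|\,|\Phi_i^ND_iu|\big).\tag{4.2}
$$

In the limit, $\ker\Phi$ has property (2.3), so it contains $F$. By Lemma 2.2, $\Phi\in\mathcal P$. This holds for every $r$, so $\Phi'\in\mathbb S_F$. Induction in (4.2) also gives

$$
|\Phi_i^Ny|\le c\,\varepsilon^{2^{-j}}|y|\le c\,\sigma_j^{-1}|y|,\qquad y\in F_i^j,\quad1\le j\le k.\tag{4.3}
$$

*Step 2: The cell problem.* If $k=0$, the limit of (4.1) is $h_i(\Phi)+Y_i\succeq\Phi'$, with $Y$ in the range of $\Lambda$. Thus $\Phi'$ is admissible.

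Let $k\ge1$. By (4.3) we may assume that

$$
\sigma_j\big(\Phi_i^N-\Pi_i^j\Phi_i^N\Pi_i^j\big)\to Z_i^j,\qquad1\le j\le k,
$$

and then $Z_i^jF_i^{j-1}=0$. In (4.1) substitute $u=u_0+\sum_{j=1}^k\sigma_ju_j$, with $u_0\in\mathbb R^m$ and $u_j\in U_i^j$. We have

$$
\varepsilon|u|^2\to\kappa|u_1|^2,\qquad\sigma_j\Phi_i^NB_iu_j\to Z_i^jB_iu_j,\qquad\sigma_j^2\Phi_i^N[D_iu_j]\to Z_i^{j-1}[D_iu_j]\quad(j\ge2).
$$

Also $D_iu_1=0$, and $|\Phi_i^ND_iu_j|\le c\sigma_j^{-2}$ for $j\ge2$. So every mixed term of $\Phi_i^N[C_ix+D_iu]$ that involves some $u_j$ with $j\ge1$ tends to zero. Passing to the limit and minimizing over $u_0$ gives

$$
\big(Z_i^k,\ h_i(\Phi)+Y_i-\Phi'\big)\in\mathcal L_i .
$$

Finally, $Y-\Lambda Z^k$ is the limit of $\Lambda(N\Pi^k\Phi^N\Pi^k)$, so it belongs to $\Lambda\mathcal Z$. By part 1 of Lemma 3.1, $\Phi'$ is admissible.

*Step 3: Comparison.* We have shown that $\Phi'\preceq H(\Phi)$. Lemma 2.2 and $\Phi(0)F=0$ give $\Phi(0)\preceq e^{\beta\eta}\operatorname{sh}_FG$. By Proposition 3.3, $\Phi$ lies below the solution with that initial value. Lemma 2.2 also gives $P^{N,\varepsilon}(\tau)\preceq e^{\beta\eta}\Phi^N(\tau-\eta)$. Let $N\to\infty$ and then $\eta\downarrow0$, using continuous dependence on the initial value. ∎

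**Proposition 4.2.** *For $\tau>0$, $\ \liminf_NP_i^{N,\varepsilon_N}(\tau)[x]\ge P_{k,\kappa}(\tau)[x]$.*

*Proof.* Let $T-t=\tau$. In this proof $\|\cdot\|$ is the norm of $L^2([t,T]\times\Omega)$. Choose controls $u=u^N$ whose costs are within $1/N$ of the value. By (H) and Lemma 2.2,

$$
\mathbb E|X(T)|^2+\|X\|^2+\|R_\alpha u\|^2+\varepsilon\|u\|^2\le c.
$$

*Step 1: Bounds on the controls.* Put $\delta_j=\|\operatorname{dist}(u,U_\alpha^j)\|$ and $b_j=\|\Pi_\alpha^jB_\alpha u\|$, so that $b_j\le c\delta_j$. Itô's formula for $|\Pi_\alpha^jX|^2$ gives $\|\Pi_\alpha^jD_\alpha u\|^2\le c(N+b_j)$, where the term $N$ accounts for the jumps. Definition 2.1 gives $\operatorname{dist}(u,U_i^{j+1})\le c(|R_iu|+|\Pi_i^jD_iu|)$. Hence

$$
\delta_{j+1}^2\le c(N+b_j).\tag{4.4}
$$

If $\varepsilon>0$, induction from $\delta_0\le c\varepsilon^{-1/2}$ yields

$$
\delta_j\le c\big(N^{1/2}+\varepsilon^{-2^{-j-1}}\big).\tag{4.5}
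$$

Under the first alternative in (2.4), this gives $b_k=o(N)$. Under the second, $b_k=b_{k+1}$, so (4.4) gives $b_k^2\le c(N+b_k)$, and again $b_k=o(N)$. If $\kappa>0$, (4.5) also gives

$$
\delta_j\le c\,\sigma_{j+1},\qquad0\le j\le k.\tag{4.6}
$$

*Step 2: The test function.* Write $P=P_{k,\kappa}$ and fix $\eta>0$. Apply (3.5) to $h(P(r))$ at each $r\in[0,\tau]$. The same matrices work near $r$ with $2\eta$ in place of $\eta$. Since (3.1) is affine in its matrices, a partition of unity gives smooth families $Z(r)\succeq0$ and $Z^j(r)$, $1\le j<k$, which certify that $(Z_i,M_i)\in\mathcal L_i$ for

$$
M_i=h_i(P)+(\Lambda Z)_i-P'+2\eta I.
$$

When $\kappa=0$ we take $Z^j=0$ for $j<k$. Set

$$
\Xi_i=P+N^{-1}Z_i+\sum_{1\le j<k}\sigma_j^{-1}Z_i^j .
$$

Itô's formula, with $\Xi$ evaluated at $T-s$ inside the integral, gives

$$
\begin{aligned}
J^{N,\varepsilon}-\Xi_i(\tau)[x]={}&\mathbb E\big(G-\Xi_{\alpha(T)}(0)\big)[X(T)]\\
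&+\mathbb E\int_t^T\Big\{\mathcal M_\alpha(\Xi_\alpha)(X,u)+\varepsilon|u|^2+(N\Lambda\Xi-\Xi')_\alpha[X]\Big\}ds.
\end{aligned}\tag{4.7}
$$

The terminal term is at least $-c/N$. In the integral we use

$$
\mathcal M_\alpha(P)(X,u)\ge h_\alpha(P)[X],\qquad N\Lambda\Xi-\Xi'=\Lambda Z-P'+O(N^{-1}),
$$

and we discard the nonnegative term $N^{-1}Z_\alpha[C_\alpha X+D_\alpha u]$. The terms in which $\Xi-P$ multiplies $A_\alpha X$ contribute $O(N^{-1})$.

*Step 3: The remaining terms.* If $\kappa=0$, then $Z_iF_i^k=0$. The term $2N^{-1}\langle Z_\alpha X,B_\alpha u\rangle$ therefore contributes $O(b_k/N)=o(1)$. Since $M_i\succeq0$, the right side of (4.7) is at least $-2\eta\|X\|^2-o(1)$.

If $\kappa>0$, write $Z^k=Z$. Let $\sigma_jv_j$ be the orthogonal projection of $u$ onto $U_\alpha^j\cap(U_\alpha^{j-1})^\perp$, for $1\le j\le k$. By (4.6), $\|v_j\|\le c$. Moreover, $u/\sigma_j-v_j$ is the sum of a $U_\alpha^{j-1}$-valued process and a process of norm $\delta_j/\sigma_j=o(1)$.

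Now $Z_i^j$ annihilates $B_iU_i^{j-1}$, and $Z_i^{j-1}$ annihilates $D_iU_i^{j-1}$ for $j\ge2$. With errors tending to zero in $L^1([t,T]\times\Omega)$, it follows that

$$
\begin{aligned}
\sigma_j^{-1}\langle Z_\alpha^jX,B_\alpha u\rangle&=\langle Z_\alpha^jX,B_\alpha v_j\rangle+o(1),\\
\sigma_{j-1}^{-1}Z_\alpha^{j-1}[C_\alpha X+D_\alpha u]&=Z_\alpha^{j-1}[D_\alpha v_j]+o(1)\qquad(j\ge2),\\
\varepsilon|u|^2&\ge\kappa|v_1|^2+o(1).
\end{aligned}
$$

Applying (3.1) at $(X,v_1,\dots,v_k)$ gives the same lower bound $-2\eta\|X\|^2-o(1)$. In both cases, let $N\to\infty$ and then $\eta\downarrow0$. ∎

The two propositions give the main result.

**Theorem 4.3.** *Let (H) hold, and let $(\varepsilon_N)$ have type $(k,\kappa)$. For all $t<T$, $x\in\mathbb R^n$ and $i\in\mathcal S$,*

$$
\lim_{N\to\infty}V^{N,\varepsilon_N}(t,x,i)=P_{k,\kappa}(T-t)[x].
$$

*Every limit point of $V^{N,\varepsilon}(t,x,i)$ as $(\varepsilon,N)\to(0,\infty)$ has this form.*

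**Corollary 4.4.** *Under (H), for $t<T$,*

$$
\lim_{\varepsilon\downarrow0}\lim_{N\to\infty}V^{N,\varepsilon}=P_{0,0}(T-t)[x],\qquad\lim_{N\to\infty}\lim_{\varepsilon\downarrow0}V^{N,\varepsilon}=P_{n,0}(T-t)[x].
$$

*The first value is the limit whenever $\varepsilon_N\to0$ and $N^2\varepsilon_N\to\infty$. The second is the limit whenever $\varepsilon_N=o(N^{-2^{n-1}})$. In the latter case, if $\varepsilon_N>0$, the perturbed optimal controls are asymptotically optimal for Problem (M-SLQ)$^{N,0}$.*

*Proof.* For fixed $\varepsilon>0$, apply Theorem 4.3 with $R_i+\varepsilon I$ in place of $R_i$ and no further perturbation. Then $F=\{0\}$, and the inner limit exists and solves the classical averaged equation $P'=\sum_i\nu_ih_i(P)$ for those weights. Given a sequence $\varepsilon\downarrow0$, choose $N\ge1/\varepsilon$ so large that $V^{N,\varepsilon}$ is within $\varepsilon$ of this inner limit. The resulting sequence has type $(0,0)$, which proves the first formula. The second is the case $\varepsilon_N=0$.

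If $F=\mathbb R^n$, all limits are zero. Otherwise $F_i^{n-1}=F_i^n$ for all $i$. A sequence $\varepsilon_N=o(N^{-2^{n-1}})$ then has type $(n-1,0)$, and $P_{n-1,0}=P_{n,0}$ by (3.3). Finally, the unperturbed cost of the perturbed optimal control lies between $V^{N,0}$ and $V^{N,\varepsilon_N}$. ∎

The scales have a simple interpretation. By (4.3), a unit displacement in $F_i^j$ can be removed at a cost of order at most $\varepsilon^{2^{-j}}$. There are about $N$ switches per unit time. Readjusting the state along $F_i^j$ after every switch thus becomes free once $N\varepsilon^{2^{-j}}\to0$.

We next decide when the two iterated limits agree. For $P\in\mathcal P$ put

$$
\bar h=\sum_i\nu_ih_i(P),\qquad\mathcal V=\{v:\bar hv\perp F\}.
$$

Then $\mathbb R^n=\mathcal V\oplus F$. Let $\chi$ be any symmetric solution of the Poisson equation $(\Lambda\chi)_i=\bar h-h_i(P)$. Consider the condition

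$$
\sum_i\langle\chi_iv,f_i\rangle=0\qquad\text{whenever }v\in\mathcal V,\quad f_i\in F_i^n,\quad\sum_if_i=0.\tag{4.8}
$$

**Theorem 4.5.** *Let (H) hold. Then $P_{n,0}=P_{0,0}$ on $[0,\tau]$, where $\tau>0$, if and only if (4.8) holds at $P=P_{0,0}(r)$ for every $r\in[0,\tau]$. In particular:*

1. *If the sum $F_1^n+\dots+F_d^n$ is direct, the two iterated limits agree for all horizons.*
2. *Suppose the sum is not direct and $F\ne\mathbb R^n$. Fix all data except $(Q_i)$. For an open dense subset of the families $(Q_i)$ satisfying (H), one has $P_{n,0}(\tau)\ne P_{0,0}(\tau)$ for all sufficiently small $\tau>0$.*

*Proof.* By uniqueness for (3.6), it suffices to show that (4.8) is equivalent to $H^{n,0}(P)=H^{0,0}(P)$. Put $K=H^{0,0}(P)$. The range of $\Lambda$ consists of all families of mean zero, so $K$ is the greatest element of $\mathbb S_F$ below $\bar h$. That is,

$$
K[v+f]=\bar h[v]\qquad(v\in\mathcal V,\ f\in F).
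$$

By (3.3), $H^{n,0}(P)=K$ exactly when some family with $Z_iF_i^n=0$ satisfies

$$
M_i:=h_i(P)+(\Lambda Z)_i-K\succeq0.
$$

Suppose such a family exists. The mean of the $M_i$ is $\bar h-K$, which annihilates $\mathcal V$. Hence $M_iv=0$ for all $i$ and $v\in\mathcal V$. It follows that $(Z_i-\chi_i)v$ does not depend on $i$. Pairing with $f_i$ and summing gives (4.8).

Conversely, under (4.8) the formula $b(v,\sum_if_i)=-\sum_i\langle\chi_iv,f_i\rangle$ defines a bilinear form on $\mathcal V\times\sum_iF_i^n$. Extend it to $\mathcal V\times F$ and put

$$
Z_i[v+f]=\chi_i[v]+2\langle\chi_iv,f\rangle+2b(v,f).
$$

Then $Z_iF_i^n=0$ and $M_i[v+f]=h_i(P)[f]\ge0$. This proves the criterion and part 1.

For part 2, take $P=\operatorname{sh}_FG$. Failure of (4.8) is an open condition on $Q$. To see that it is dense, choose $v\in\mathcal V\setminus\{0\}$ and a nontrivial relation $\sum_if_i=0$. Choose symmetric $E_i$ with $\sum_i\langle E_iv,f_i\rangle\ne0$. Replacing $Q$ by $Q-\eta\Lambda E$ preserves $\bar h$ and $\mathcal V$, and replaces $\chi$ by $\chi+\eta E$. So (4.8) fails for all sufficiently small $\eta\ne0$. When it fails, the two solutions have the same initial value and different initial derivatives. ∎

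## 5 Examples

In Example 5.1 and Theorem 5.3 there are two regimes, and $a(s)=\pm1$ changes sign at rate $N$.

**Example 5.1 (All the scales occur).** Let $n\ge2$. The state is $(X_0,\dots,X_{n-1})$, and the control is $(u_1,\dots,u_{n-1})$. With $u_n=0$, consider

$$
dX_0=0,\qquad dX_j=u_j\,ds+u_{j+1}\,dW\quad(1\le j\le n-1),
$$

$$
\ell=x_0^2+\sum_{j=1}^{n-1}(x_j-ax_0)^2,\qquad G=I.
$$

Assumption (H) holds. In both regimes $F_i^k=F^k:=\operatorname{span}(e_1,\dots,e_k)$ for $k\le n-1$. Also $F=F^{n-1}$ and $h_i(P)=Q_i$. By (3.3), $K\in\mathbb S_F$ is admissible for type $(k,0)$ exactly when

$$
K[x]\le\tfrac12\sum_i(\operatorname{sh}_{F^k}Q_i)[x]=(n-k)x_0^2+\sum_{j>k}x_j^2 .
$$

Therefore

$$
P_{k,0}(\tau)[x]=\big(1+(n-k)\tau\big)x_0^2,\qquad0\le k\le n-1.
$$

For $\varepsilon=N^{-\gamma}$, the limit drops by $\tau x_0^2$ each time $\gamma$ crosses one of $2,4,\dots,2^{n-1}$. In particular, the exponents $2$ and $2^{n-1}$ in Corollary 4.4 are sharp.

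**Example 5.2 (The invariant distribution does not determine the limit).** Take three regimes, $G=I$, and

$$
dX_0=0,\qquad dX_1=\mathbf 1_{\{\alpha\ne3\}}u\,ds,\qquad\ell_i=x_0^2+(x_1-\mathbf 1_{\{i=1\}}x_0)^2 .
$$

For $\varepsilon=0$, the cell problem requires $Z_1e_1=Z_2e_1=0$ and leaves $Z_3$ free.

Let the chain follow the cycle $1\to2\to3\to1$ at equal rates. Eliminating $Z$ gives $3H=\operatorname{sh}_FQ_1+\operatorname{sh}_F(Q_2+Q_3)$. For the reversed cycle, $3H=\operatorname{sh}_FQ_2+\operatorname{sh}_F(Q_1+Q_3)$. The limits of $V^{N,0}$ are, respectively,

$$
(1+\tau)x_0^2\qquad\text{and}\qquad\big(1+\tfrac76\tau\big)x_0^2 .
$$

Both chains have the uniform invariant distribution. Classical averaging gives $(1+\frac{11}9\tau)x_0^2$ for both.

We now drop (H).

**Theorem 5.3 (A value with no limit).** *There is a two-regime problem with $n=27$, $m=3$, $\ell_i=0$ and $G$ an orthogonal projection, with the following properties.*

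1. *Problem (M-SLQ)$^{N,0}$ is weakly closed-loop solvable for every $N$ and $T$.*
2. *There are a state $x$, a number $\omega>0$ and a continuous function $v(\tau,\phi)$, periodic in $\phi$, such that for $t<T$,*

$$
V^{N,0}(t,x,i)-v(T-t,\omega\log N)\to0\qquad(N\to\infty).
$$

*The function $v(\tau,\cdot)$ is nonconstant for an open dense set of $\tau>0$. For these horizons $V^{N,0}(t,x,i)$ has no limit.*

*Proof.* Write $\tau=T-s$. Let $\psi(\theta)=\mathbb E\big(\int_0^\theta a\,ds\big)^6$ for the chain with rate one. By symmetry, $\psi$ does not depend on $a(0)$. We have

$$
e^{-\theta}\theta^6\le\psi(\theta)\le\theta^6,\qquad\psi(\theta)=O(\theta^3)\quad(\theta\to\infty).\tag{5.1}
$$

The last bound follows from the Burkholder–Davis–Gundy inequality, because $a(\theta)+2\int_0^\theta a\,ds$ is a martingale whose quadratic variation is four times the number of jumps.

Put

$$
\mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad M=\tfrac52I+\omega\mathsf J,\qquad\Sigma=\operatorname{diag}(25,36).
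$$

*Step 1: The system.* Take states $(X_0,X_1,Y)\in\mathbb R\times\mathbb R\times\mathbb R^2$ and controls $(u,w)\in\mathbb R\times\mathbb R^2$, with

$$
dX_0=0,\qquad dX_1=u\,ds,\qquad dY=w\,ds+e_1u\,dW.
$$

We add further states so that a terminal cost reproduces

$$
\mathbb E\int_t^T\Big\{\tau^8(X_1-aX_0)^2+|\tau^4w-\tau^3MY|^2+N^{-6}\psi(N\tau)\Sigma[Y]\Big\}ds.\tag{5.2}
$$

For $\mathfrak a=1$ or $\mathfrak a=a$, consider the system

$$
d\Gamma_j=\mathfrak a\,\Gamma_{j+1}\,ds+j!\,z_j\,dW\quad(0\le j\le l),\qquad\Gamma_{l+1}=0.
$$

Put $I_s=\int_s^T\mathfrak a\,dr$. Conditionally on the path of $a$, the process $W$ is still a Brownian motion. Variation of constants and the Itô isometry give

$$
\mathbb E|\Gamma_0(T)|^2=\mathbb E\Big|\sum_j\frac{I_t^j}{j!}\Gamma_j(t)\Big|^2+\mathbb E\int_t^T\Big|\sum_jI_s^jz_j\Big|^2ds.
$$

Use three such systems, with all unlisted $z_j$ equal to zero:

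- $\mathfrak a=1$, $l=4$, $z_4=X_1-aX_0$;
- $\mathfrak a=1$, $l=4$, $z_4=w$, $z_3=-MY$;
- $\mathfrak a=a$, $l=3$, $z_3=\Sigma^{1/2}Y$.

Let the cost be the sum of the three terms $\mathbb E|\Gamma_0(T)|^2$. The state dimension is $4+5+10+8=27$, and the coefficients depend only on the regime. By the Markov property, the cost equals (5.2) plus a constant independent of the control. This constant vanishes if the added states start at zero.

*Step 2: A rotating Riccati equation.* Let $\mathcal O(\theta)=\exp(\omega\mathsf J\log\theta)$, and consider

$$
p'=-\theta^{-3}p^2+\theta^{-5}\psi(\theta)\,\mathcal O\Sigma\mathcal O^\top,\qquad p(0+)=0.\tag{5.3}
$$

Solutions started from zero at $\theta=\eta>0$ are nonnegative and bounded by the integral of the source term. Letting $\eta\downarrow0$ along a subsequence gives a solution $p\succeq0$. By (5.1), it satisfies $p\preceq18\theta^2I$, is bounded, and has a limit $p_\infty$.

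Suppose $p,\tilde p\succeq0$ solve equations of this form with sources $\zeta,\tilde\zeta$ and zero initial values. Their difference $\Delta$ satisfies $\Delta'=-L\Delta-\Delta L+\zeta-\tilde\zeta$, where $L=(p+\tilde p)/(2\theta^3)\succeq0$. Thus

$$
\Delta(\theta)=\int_0^\theta U(\theta,r)\,(\zeta-\tilde\zeta)(r)\,U(\theta,r)^\top dr,\tag{5.4}
$$

where the $U(\theta,r)$ are invertible contractions. This remains true at $\theta=\infty$ if both solutions are bounded. We use (5.4) in three ways.

- With $\tilde p=0$, it gives $p(\theta)\succ0$ and $p_\infty\succ0$.
- With $\tilde p=4\theta^2I$, whose source is $24\theta I$, it gives $p\succeq4\theta^2I$ for small $\theta$.
- For $\omega=0$, applied to the two diagonal entries, it shows that $p_\infty$ has distinct eigenvalues. With dominated convergence, it also shows that $p_\infty$ is continuous in $\omega$.

Fix $\omega>0$ so small that the eigenvalues remain distinct. Then $f(\phi)=p_\infty[e^{\phi\mathsf J}e_1]$ is positive, periodic and nonconstant.

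*Step 3: The optimal strategy.* Fix $N$ and put $\Upsilon(\tau)=N^{-2}\tau^5(\mathcal O^\top p\,\mathcal O)(N\tau)$. Equation (5.3) becomes

$$
\Upsilon'=\tau^{-1}(\Upsilon M+M^\top\Upsilon)-\tau^{-8}\Upsilon^2+N^{-6}\psi(N\tau)\Sigma.
$$

Let $\gamma=\Upsilon[e_1]>0$. For small $\tau$ we have $4\tau^7I\preceq\Upsilon\preceq18\tau^7I$. With zero initial values, solve

$$
q_2'=\tau^8-\frac{q_2^2}\gamma,\qquad q_1'=\tau^8-2Nq_1-\frac{q_1q_2}\gamma,\qquad q_0'=\tau^8-\frac{q_1^2}\gamma.\tag{5.5}
$$

Existence follows as for (5.3), and $0\le q_1\le q_2\le\tau^9/9$.

Apply Itô's formula on $[t,T-\eta]$ to

$$
q_0X_0^2-2q_1aX_0X_1+q_2X_1^2+\Upsilon[Y],
$$

and let $\eta\downarrow0$. For every admissible control, (5.2) equals the initial value of this expression plus

$$
\mathbb E\int_t^T\big(\gamma|u-u^*|^2+\tau^8|w-w^*|^2\big)ds,
$$

where

$$
u^*=\gamma^{-1}(q_1aX_0-q_2X_1),\qquad w^*=(\tau^{-1}M-\tau^{-8}\Upsilon)Y.
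$$

These gains are continuous on $[0,T)$. Under this feedback $X_1$ is bounded and $|u^*|\le c\tau^2$. Near $T$,

$$
\frac d{ds}\mathbb E|Y|^2\le-\frac3\tau\,\mathbb E|Y|^2+c\tau^4 .
$$

Hence $\mathbb E|Y|^2=O(\tau^3)$ and $\mathbb E|w^*|^2=O(\tau)$. The outcome is square-integrable and therefore optimal, which proves part 1. Let $x$ have $X_0=1$ and all other coordinates zero. Then $V^{N,0}(t,x,i)=q_0(T-t)$.

*Step 4: The asymptotics.* Let $N\to\infty$ along a sequence on which $\omega\log N\to\phi$ modulo $2\pi$. Locally uniformly on $(0,\infty)$,

$$
g_N(\tau):=N^2\gamma(\tau)\to g(\tau):=\tau^5f(\phi+\omega\log\tau).
$$

By (5.5), $y=Nq_2$ and $z=Nq_1$ satisfy $0\le z\le y$ and

$$
y'=N\big(\tau^8-y^2/g_N\big),\qquad z'=N\big(\tau^8-(2+y/g_N)z\big).
$$

For constants $b,b_1>0$, any nonnegative solution of $y'=N(b-y^2/b_1)$ lies, after time $h$, between

$$
\sqrt{bb_1}\tanh\big(Nh\sqrt{b/b_1}\big)\qquad\text{and}\qquad\sqrt{bb_1}\coth\big(Nh\sqrt{b/b_1}\big).
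$$

Comparison on short intervals thus gives $y\to\tau^4\sqrt g$ locally uniformly. The linear equation for $z$ then gives $z\to\tau^8/(2+\tau^4/\sqrt g)$ locally uniformly.

Now $q_1^2/\gamma=z^2/g_N$. Near zero, (5.5) gives the uniform bound

$$
\int_0^\eta\frac{q_1^2}\gamma\,d\tau\le\int_0^\eta\frac{q_2^2}\gamma\,d\tau\le\frac{\eta^9}9.
$$

Consequently $q_0(\tau)\to v(\tau,\phi)$, where

$$
v(\tau,\phi)=\int_0^\tau r^8\Big\{1-\Big(1+2r^{-3/2}\sqrt{f(\phi+\omega\log r)}\Big)^{-2}\Big\}dr.
$$

Compactness of the circle yields the asymptotic formula in part 2.

The set of $\tau$ for which $v(\tau,\cdot)$ is nonconstant is open. If its complement contained an interval, $\partial_\tau v$ would be independent of $\phi$ there, and $f$ would be constant. So the set is dense. ∎

## 6 Conclusions

Under (H), the perturbation approach and fast switching interact at the scales $\varepsilon\asymp N^{-2^k}$, $1\le k\le n-1$, and equation (3.6) gives the limit at and between all of them. Classical averaging is valid for $\varepsilon\gg N^{-2}$. For the unperturbed problem its validity is decided by (4.8). Without (H), weak closed-loop solvability guarantees neither the averaged limit nor the existence of a limit. Indefinite costs, time-dependent coefficients and regime-dependent terminal weights are not treated here.
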